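# Minimum Volume Ellipsoids with Outliers: Core Set Size Is the Optimal Exponent under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points in $\mathbb R^d$ and $h\ge n/2$, we seek an ellipsoid that covers $h-\delta n$ points and has at most $(1+\epsilon)^d$ times the least volume needed to cover $h$. For fixed $\delta>0$ and $0<\epsilon\le1$, we give a randomized algorithm that runs in time $2^{\mathcal O(\min\{d/\epsilon,\,d^2\})}$ times a polynomial. Under randomized Gap-ETH this exponent is optimal for sufficiently small $\delta$ and $\epsilon$, whether $\epsilon$ is constant or decreases regularly with $d$. Under ETH, exact solution takes time $n^{\Omega(d^2)}$. The same construction reduces bounded linear feasibility with $N$ nonzeros to a high-accuracy Löwner ellipsoid computation in dimension $\mathcal O(\sqrt N)$.

## 1. Introduction

**The MVE Problem:** For a multiset $S$ of $n$ points in $\mathbb R^d$ and an integer $h$, find a smallest ellipsoid among those containing at least $h$ points of $S$. Its volume is denoted by $V_h(S)$.

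An **$(\epsilon,\delta)$-solution** is an ellipsoid that contains at least $h-\delta n$ points and has volume at most $(1+\epsilon)^dV_h(S)$.

**Remarks:**

- For $h=n$ the optimum is the Löwner ellipsoid, $\mathrm{MVEE}(S)$.
- For $h=\lfloor (n+d+1)/2\rfloor$ it is the robust estimator of location and scatter due to Rousseeuw (1985).
- Flat ellipsoids are allowed and have volume zero.

## 2. Previous Work

- **Core sets.** Kumar and Yıldırım find $X\subseteq S$ of size $\mathcal O(d\log d+d/\epsilon)$ with $S\subseteq(1+\epsilon)\mathrm{MVEE}(X)$. For approximating the volume, $\mathcal O(d/\epsilon)$ points suffice (Bhaskara, Mahabadi, and Vakilian, 2023).
- **Enumeration.** Trying every possible core set, as Bădoiu, Har-Peled, and Indyk (2002) do for balls, gives an $(\epsilon,0)$-solution in time $n^{\mathcal O(d\log d+d/\epsilon)}$. At most $d(d+3)/2$ points determine a Löwner ellipsoid (John, 1948), so exact solution takes time $n^{\mathcal O(d^2)}$ for fixed $d$.
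- **Hardness.** The MVE problem is NP-hard (Bernholt, 2006; see also Hardt and Moitra, 2013). The usual source of hardness is deciding whether $V_h(S)=0$, which takes only $n^{\mathcal O(d)}$ time.
- **Polynomial-time approximation.** Gao, Shan, Srinivas, and Vijayaraghavan (2025) trade coverage against volume when competing with well-conditioned ellipsoids.
- **High accuracy without outliers.** Interior-point methods depend logarithmically on the accuracy (Khachiyan, 1996). The cheaper leverage-score iteration of Cohen, Cousins, Lee, and Yang (2019) depends on it polynomially. Li, Yu, Jiang, Gao, and Han (2026) remove that dependence on nondegenerate instances after a condition-dependent setup. They ask for a condition-free bound or a lower bound.

We know of no earlier lower bound for the MVE problem whose exponent grows with $1/\epsilon$ or quadratically with $d$.

## 3. Motivation

- An ellipsoid has about $d^2/2$ parameters. Core sets suggest that only about $d/\epsilon$ of them matter at accuracy $\epsilon$.
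- A lower bound on core set size would restrict only the algorithms that use core sets. We ask whether $\min\{d/\epsilon,d^2\}$ governs the cost of every algorithm.
- To answer this, we store that many unknowns of an arbitrary sparse inequality system in the matrix of a nearly round ellipsoid.

## 4. Preliminaries

- $\alpha:=\min\{d/\epsilon,\,d^2\}$.
- $B$ denotes the volume of the unit ball, and $\psi(E):=\ln(\operatorname{vol}E/B)$.
- $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $|\cdot|$ is the Euclidean norm.
- An ellipsoid with the origin in its interior has the form
$$E=\{z: z^TXz+2g^Tz\le1\},\qquad X\succ0.\tag{1}$$
Completing the square gives $\operatorname{vol}E=B(1+g^TX^{-1}g)^{d/2}(\det X)^{-1/2}$. Hence
$$2\psi(E)\ge-\ln\det X.\tag{2}$$
- A **$(\nu,\Delta)$-formula** is a CNF formula with at most $\nu$ variables and at most $\nu$ clauses. Each clause has at most three literals, on distinct variables, and each variable occurs in between 1 and $\Delta$ clauses.
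- **ETH** (Impagliazzo, Paturi, and Zane, 2001): for some $a>0$ and $\Delta\ge3$, satisfiability of $(\nu,\Delta)$-formulas cannot be decided in time $\mathcal O(2^{a\nu})$.
- **Randomized Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017): for some $a,\gamma_0>0$ and $\Delta\ge3$, no bounded-error algorithm running in time $\mathcal O(2^{a\nu})$ distinguishes satisfiable $(\nu,\Delta)$-formulas from those in which every assignment falsifies at least $\gamma_0\nu$ clauses.

These bounded-occurrence forms follow from the usual ones by sparsification and the linear-size reduction of Papadimitriou and Yannakakis (1991).

## 5. Main Results at a Glance

- For $h\ge n/2$, $\epsilon\le1$ and fixed $\delta>0$, an $(\epsilon,\delta)$-solution can be found in randomized time $2^{\mathcal O(\alpha)}$ times a polynomial (Theorem 1).
- Under randomized Gap-ETH, time $2^{\Omega(\alpha)}$ is necessary. Here $\delta$ and $\epsilon=\epsilon(d)$ are sufficiently small and $d\,\epsilon(d)$ is nondecreasing (Theorem 2).
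- Under ETH, the exponent in the exact bound $n^{\mathcal O(d^2)}$ has optimal order (Theorem 3).
- Even without outliers, high-accuracy MVEE in dimension $d$ is as hard as bounded linear feasibility with $\Theta(d^2)$ nonzeros (Theorem 4).

## 6. Optimization Formulation

Let $T$ be a finite multiset in $\mathbb R^d$. Put $q(x)=(x,1)$, and let $L$ be the span of the vectors $q_i=q(p_i)$, $p_i\in T$. Let $X_T$ be the positive definite form on $L$ of largest determinant subject to $X_T(q_i)\le1$ for all $i$. Define
$$E_a(T):=\{x\in\operatorname{aff}T: X_T(q(x))\le1+a\}.$$

We use two standard facts (Khachiyan, 1996; Todd, 2016).

- Let $d'=\dim\operatorname{aff}T\ge1$, and let $(x-c)^TQ(x-c)\le1$ describe the Löwner ellipsoid within $\operatorname{aff}T$. Then
$$X_T(q(x))=\frac{1+d'(x-c)^TQ(x-c)}{d'+1}.$$
Consequently $E_a(T)\subseteq(1+a)\mathrm{MVEE}(T)$.
- In coordinates with $X_T=I$, there are weights $w_i\ge0$ with $\sum w_iq_iq_i^T=I$ and $\sum w_i=\dim L\le d+1$. They can be chosen with at most $(d+1)(d+2)/2$ nonzero.

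## 7. Random Samples as Core Sets

**Lemma 1.** *Let $0<a\le1$ and $|T|\ge2$. The number of indices $i$ with $p_i\notin E_a(T\setminus p_i)$ is at most*
$$\min\{6(d+1)/a,\ (d+1)(d+2)/2\}.$$

*Proof.* Use coordinates with $X_T=I$, so that $|q_j|\le1$ for all $j$. It suffices to show $w_i\ge a/6$ for each such $i$.

If the other vectors do not span $L$, take a unit vector $y\in L$ orthogonal to them. Then $1=w_i(q_i^Ty)^2\le w_i$.

Otherwise, let $X'=X_{T\setminus p_i}$ and $\kappa=X'(q_i)>1+a$. Since $I$ is feasible for $T\setminus p_i$, we have $\det X'\ge1$. Also
$$\operatorname{tr}X'=\sum_jw_jX'(q_j)\le\dim L+w_i(\kappa-1).$$
The largest eigenvalue of $X'$ is at least $\kappa$. Summing over the eigenvalues $\lambda$ gives
$$\kappa-1-\ln\kappa\le\sum_\lambda(\lambda-1-\ln\lambda)\le w_i(\kappa-1).$$
Since $\ln(1+s)/s$ is decreasing, $w_i\ge1-\ln(1+a)/a\ge a/2-a^2/3\ge a/6$. ∎

**Algorithm 1**

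```
Require: S, h ≥ n/2, 0 < ε ≤ 1, 0 < δ ≤ 1
r ← ⌈48α/δ⌉
repeat 2^(r+2) times
    Draw r independent uniform points of S, forming T.
    Compute an ellipsoid E with E_{ε/2}(T) ⊆ E ⊆ E_ε(T).
    Keep E if it contains at least h − δn points of S.
Return the smallest ellipsoid kept.
```

**Theorem 1.** *Let $h\ge n/2$ and $0<\epsilon,\delta\le1$. With probability at least $2/3$, Algorithm 1 returns an $(\epsilon,\delta)$-solution. Its running time is $2^{\mathcal O(\alpha/\delta)}$ times a polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* We first explain how to compute $E$. A feasible form $\tilde X$ whose log-determinant is within $\epsilon^2/1000$ of optimal can be found in polynomial time (Khachiyan, 1996; for bit complexity, Grötschel, Lovász, and Schrijver, 1988).

In coordinates with $X_T=I$, we have $\operatorname{tr}\tilde X=\sum w_j\tilde X(q_j)\le\dim L$. Thus every eigenvalue satisfies $\lambda-1-\ln\lambda\le\epsilon^2/1000$, which gives $|\lambda-1|\le\epsilon/16$. The set
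$$E=\{x\in\operatorname{aff}T:\tilde X(q(x))\le(1+\epsilon/2)(1+\epsilon/16)\}$$
therefore satisfies both inclusions.

Let $H$ consist of $h$ points in an optimal ellipsoid. A trial draws only points of $H$ with probability at least $2^{-r}$. Condition on this event. Then $\operatorname{vol}E\le(1+\epsilon)^dV_h(S)$.

Draw one more uniform point of $H$. The $r+1$ points are exchangeable, so Lemma 1 with $a=\epsilon/2$ shows that the last lies outside $E_{\epsilon/2}(T)$ with probability at most $24\alpha/(r+1)\le\delta/2$. By Markov's inequality, $E$ misses at most $\delta h$ points of $H$ with probability at least $1/2$. All trials therefore fail with probability at most $e^{-2}$. ∎

**Remark:** The exchangeability step is the sampling lemma of Gärtner and Welzl (2001). Lemma 1 lets it work with $d/\epsilon$ in place of $d^2$.

## 8. Relating Ellipsoids to Linear Inequalities

Let $d=2k$, and split $\mathbb R^d$ into two orthogonal *halves* of dimension $k$. Consider unknowns $y_{ij}$ attached to some cells of an array. Assign a unit vector $u_i$ in the first half to each row, and a unit vector $v_j$ in the second half to each column. Distinct vectors must have inner products in $[-1/2,1/2]$.

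A **line inequality** is
$$\sum_{l=1}^sc_ly_l\le b,\qquad s\le4,\quad|c_l|\le1,\quad|b|\le2,$$
where the $y_l$ are distinct cells in one row or one column. Let $f_0$ be the vector of that row or column, and let $f_l$ be the other vector of cell $l$. We call $f_0,\dots,f_s$ the *vectors of the inequality*.

Fix $0<\eta\le1/8$. Put $p(z,b)=\lambda z$, where $\lambda>0$ is rational and
$$|z|^2+2\eta b\le\lambda^{-2}\le|z|^2+2\eta b+\eta^2.$$
The **gadget** of the inequality consists of

- its *test point* $p(f_0+\sum_lc_lf_l,\ b)$, and
- its *pair points* $p(f_l\pm f_{l'},\ 0)$ for $1\le l<l'\le s$.

In each case $1\le|z|^2\le17$, so bisection finds a suitable $\lambda$ with $\mathcal O(\log(1/\eta))$ bits.

**Lemma 2.**

*(a) Let $Y$ be a linear map from the second half to the first with $\eta\|Y\|\le1/2$. Let $E_Y$ be the ellipsoid (1) with*
$$X=\begin{bmatrix}I&\eta Y\\ \eta Y^T&I\end{bmatrix},\qquad g=0.$$
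*Then $\psi(E_Y)\le\eta^2\|Y\|_F^2$, and the ratio of its longest to its shortest axis is at most 2. It contains every unit vector in either half and every pair point. It also contains the test point of each inequality satisfied by $y_{ij}=u_i^TYv_j$.*

*(b) Let $E$ have the form (1), and put $t_f=1-f^TXf$ and $y_{ij}=u_i^TXv_j/\eta$. Suppose $E$ contains the gadget of an inequality and the points $\pm f_0,\dots,\pm f_s$. Then each $t_{f_l}\ge0$, and*
$$\sum_lc_ly_l\le b+4\eta+\frac9\eta\sum_{l=0}^st_{f_l}.$$

*Proof.* (a) Summing over the singular values $\sigma$ of $Y$,
$$\psi(E_Y)=-\tfrac12\sum_\sigma\ln(1-\eta^2\sigma^2)\le\eta^2\|Y\|_F^2.$$
The eigenvalues of $X$ lie in $[1/2,3/2]$, and its quadratic form equals $|z|^2$ on each half. Finally, $z=f_0+\sum c_lf_l$ satisfies $z^TXz=|z|^2+2\eta\sum c_ly_l$.

(b) Write $Z=X-I$, $t_l=t_{f_l}$ and $t=\sum_{l=0}^s t_l$. From $\pm f_l\in E$ we get $2|g^Tf_l|\le t_l$. If $p(z,b)\in E$, then
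$$z^TZz\le2\eta b+\eta^2+2\lambda^{-1}|g^Tz|.\tag{3}$$
For pair points, $\lambda^{-1}\le3$. Applying (3) with both signs gives
$$|f_l^TZf_{l'}|\le2(t_l+t_{l'})+\eta^2/2.$$
For the test point, $\lambda^{-1}\le5$, so $z^TZz\le2\eta b+\eta^2+5t$. On the other hand, expanding and using the last display on at most 12 ordered pairs gives
$$z^TZz\ge2\eta\sum_lc_ly_l-t-(12t+6\eta^2).$$
Hence $2\eta(\sum c_ly_l-b)\le7\eta^2+18t$. ∎

**Remark:** Storing a solution costs order $\eta^2$ in log-volume, while violating an inequality costs order $\eta$. This is the exact-penalty principle (cf. Mangasarian and Meyer, 1979).

## 9. A Volume Bound That Survives Deletions

We call the points $\pm f$ *anchors*. Coordinate vectors make poor anchors when $\delta>0$, because discarding the few points that use one coordinate lets the volume drop to zero. We use an overcomplete system instead.

Let $k\ge16$ be a power of 4. The Kerdock code yields, in polynomial time, $k/2$ orthonormal bases of $\mathbb R^k$ with entries $\pm k^{-1/2}$. Vectors from different bases have inner product $\pm k^{-1/2}$ (Calderbank, Cameron, Kantor, and Seidel, 1997).

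Place a copy of these bases in each half, and let $F$ be the resulting set of vectors. Let $m\le k/2$ be a power of 2. The vectors in the first $m$ bases of either half are called **main**. Put
$$w_f=\frac1k+\frac1{2m}\ \text{ for main }f,\qquad w_f=\frac1k\ \text{ otherwise}.$$
Then $\sum_Fw_fff^T=I$, $\sum_Fw_f=2k$ and $w_f\le1/m$.

An ellipsoid **loses** $f$ if it misses $f$ or $-f$.

**Lemma 3.** *Let $\rho\le1/100$. Suppose the set $D$ of vectors lost by an ellipsoid $E$ has weight at most $3\rho k$. Then $E$ has the form (1), and*
$$2\psi(E)\ge\sum_{f\in F\setminus D}w_ft_f-\frac{12\rho k}{m}.$$

*Proof.* Work first in one half, and let $D'$ be the part of $D$ in it. The trace inner product of $ff^T-I/k$ and $f'f'^T-I/k$ is $(f^Tf')^2-1/k$. This is nonpositive for $f\ne f'$. So for all $a_f\ge0$,
$$\Big\|\sum_fa_f(ff^T-I/k)\Big\|_F^2\le\sum_fa_f^2.\tag{4}$$

Let $G=\sum_{D'}w_fff^T$, $\tau=\operatorname{tr}G/k\le3\rho$ and $W'=(I-G)/(1-\tau)$. Then $\operatorname{tr}W'=k$, and (4) gives
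$$\|W'-I\|_F^2=\frac{\|G-\tau I\|_F^2}{(1-\tau)^2}\le\frac2m\sum_{D'}w_f.$$

Since $w_f\ge1/k$, we have $|D'|\le3\rho k^2$. By (4) again,
$$\Big\|\frac1k\sum_{D'}ff^T\Big\|\le\frac{|D'|}{k^2}+\frac{\sqrt{|D'|}}k\le3\rho+\sqrt{3\rho}\le\frac14.$$
Therefore $W'\succeq\frac1k\sum_{f\notin D'}ff^T\succeq\frac12I-\frac14I$.

Let $W$ be the direct sum of these matrices over the two halves. Then
$$W=\sum_{f\notin D}w'_fff^T,\quad w_f'\ge w_f,\quad\sum_{f\notin D}w'_f=d,\quad W\succeq\tfrac14I,\quad\|W-I\|_F^2\le\frac{6\rho k}m.$$
In particular, the pairs $\pm f$ contained in $E$ span $\mathbb R^d$, so the origin is interior to $E$.

For $\lambda\ge1/4$ we have $\ln\lambda\ge(\lambda-1)-2(\lambda-1)^2$. Hence $\ln\det W\ge-12\rho k/m$. Also
$$\ln\det X+\ln\det W\le\operatorname{tr}(XW)-d=-\sum_{f\notin D}w'_ft_f.$$
The claim follows from (2), since $t_f\ge0$ for $f\notin D$. ∎

## 10. Hard Instances

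Fix $\Delta\ge3$ and a rational $\gamma\in(0,1]$. Define the constants
$$\gamma'=\frac{\gamma}{4\Delta},\quad\theta=\frac{\gamma}{10^7\Delta^2},\quad R=\lceil\theta^{-2}\rceil,\quad\delta_0=\frac{\gamma'}{5R},\quad c_0=\frac{\gamma'}{40000\Delta}.$$

**Lemma 4.** *Let $k$ be a power of 4, let $m\le c_0k$ be a power of 2, and put $N=mk$. From an $(N,\Delta)$-formula one can construct, in randomized polynomial time, a multiset of $n=\Theta(k^2)$ rational points in $\mathbb R^{2k}$ and an integer $h\ge0.9n$ such that:*

*(i) If the formula is satisfiable, then with probability at least $2/3$ some ellipsoid of axis ratio at most 2 contains $h$ points and has $\psi\le18\theta^2k/m$.*

*(ii) If every assignment falsifies at least $\gamma N$ clauses, then every ellipsoid containing $h-\delta_0n$ points has $\psi\ge80\theta^2k/m$.*

*Proof.* **Construction.** Rows are clauses, columns are variables, and cells are occurrences. There are at most $3N$ cells. Each half has $N$ main vectors. Assign distinct ones to the rows and columns, and multiply each by an independent uniform sign to obtain $u_i$ and $v_j$. Set $\eta=\theta/m$.

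Let $\mu\le N$ be the number of variables. For each variable $j$, select one of its cells and call it $y_j$. Let $\sigma_{ij}=\pm1$ be the sign of variable $j$ in clause $i$. We use these line inequalities:

- *Choice:* $y_j\ge0.9$ and $y_j\le-0.9$, for each variable.
- *Copy:* $\pm(y_{ij}-y_j)\le0.2$, for every other cell in column $j$.
- *Clause:* $-\sum_j\sigma_{ij}y_{ij}\le s-1.7$, for each clause $i$ with $s$ literals.

There are at most $7N$ inequalities, and their gadgets have at most $25N$ points in all. Each main vector belongs, up to sign, to at most $7\Delta$ inequalities.

Let $S$ consist of $Rkw_f$ copies of each anchor $\pm f$, $f\in F$, and $k/m$ copies of each gadget point. Then $4Rk^2\le n\le5Rk^2$. Set
$$h=n-\frac km\lfloor\mu+\gamma'N\rfloor\ \ge\ n-2k^2\ \ge\ 0.9n.$$

**Proof of (i).** Fix a satisfying assignment $x_j\in\{\pm1\}$, and let $Y=\sum_{\text{cells }(i,j)}x_ju_iv_j^T$.

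The matrices with columns $u_i$ and $v_j$ each have norm at most $\sqrt m$. The array of coefficients has norm at most $\sqrt{3\Delta}\le\Delta$. So $\eta\|Y\|\le\theta\Delta\le1/2$.

The random signs of distinct cells are uncorrelated. Hence $\mathbb E\|Y\|_F^2\le3N$, and $\|Y\|_F^2\le18N$ with probability at least $5/6$. For the same reason, every cell satisfies
$$\mathbb E\,(u_i^TYv_j-x_j)^2=\sum_{(i',j')\ne(i,j)}(u_i^Tu_{i'})^2(v_j^Tv_{j'})^2\le\frac{3N}{k^2}+\frac{\Delta+1}k\le\frac{3\Delta m}k.$$

Call a cell *noisy* if this error exceeds $0.1$ in absolute value. That happens with probability at most $300\Delta m/k$. The expected number of inequalities containing a noisy cell is thus at most $6300\Delta Nm/k\le\gamma'N/6$. With probability at least $5/6$ there are at most $\gamma'N$ of them.

All other inequalities hold, except for the choice inequality opposite to $x_j$ for each variable $j$. By Lemma 2(a), with probability at least $2/3$ the ellipsoid $E_Y$ contains $h$ points and has $\psi\le18\eta^2N=18\theta^2k/m$.

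**Proof of (ii).** Let $E$ contain $h-\delta_0n$ points. Since $\delta_0n\le\gamma'k^2$, the number of points it misses is at most
$$\frac km(\mu+2\gamma'N)\le3k^2.$$
Put $\rho=1/R\le\theta^2$. It follows that:

- at most $\mu+2\gamma'N$ gadgets are not wholly contained in $E$;
- the lost vectors have weight at most $3\rho k$, so Lemma 3 applies;
- at most $6\rho N$ main vectors are lost.

Define $y$ as in Lemma 2(b). Say that an inequality *fails* if $y$ violates it by more than $0.05$. Call a main vector *bad* if it is lost or has $t_f>\eta/1000$, and let $\beta$ be the number of bad vectors.

Each inequality has at most four vectors. If none is bad and the gadget lies in $E$, Lemma 2(b) bounds the violation by $4\eta+0.036<0.05$. Therefore
$$\#\{\text{failing inequalities}\}\le\mu+2\gamma'N+7\Delta\beta.\tag{5}$$

We now bound this count from below. At least one choice inequality fails for every variable. Call a variable *sound* if no second choice or copy inequality of that variable fails. All cells of a sound variable have the same sign and absolute value at least $0.85-0.25=0.6$.

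Give each sound variable this sign, and assign the others arbitrarily. If a falsified clause has only sound variables, then
$$-\sum_j\sigma_{ij}y_{ij}\ge0.6s>s-1.65,$$
so its inequality fails. At least $\gamma N$ clauses are falsified, and each unsound variable accounts for at most $\Delta$ of them. Hence at least $\mu+\gamma N/\Delta=\mu+4\gamma'N$ inequalities fail.

Comparing with (5) gives $\beta\ge\gamma N/(14\Delta^2)$. Since $6\rho\le\gamma/(28\Delta^2)$, at least $\gamma N/(28\Delta^2)$ bad vectors are not lost. By Lemma 3,
$$2\psi(E)\ge\frac1{2m}\cdot\frac{\eta}{1000}\cdot\frac{\gamma N}{28\Delta^2}-\frac{12\theta^2k}m\ge(178-12)\frac{\theta^2k}m.\qquad∎$$

## 11. Complexity Result

**Theorem 2.** *Assume randomized Gap-ETH. There are constants $c,\epsilon_0,\delta_0>0$ with the following property. Let $\epsilon(d)>0$ be rational and computable in time polynomial in $d$. Suppose that $d\,\epsilon(d)$ is nondecreasing and that $\epsilon(d)\le\epsilon_0$ for large $d$. Then no bounded-error algorithm finds an $(\epsilon(d),\delta_0)$-solution in time*
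$$2^{\,c\min\{d/\epsilon(d),\ d^2\}}$$
*times a polynomial in the input size.*

*This holds even if $n=\mathcal O(d^2)$, $h\ge0.9n$, and the algorithm need only compete with ellipsoids of axis ratio at most 2.*

*Proof.* We may take $\gamma_0\le1$ rational. Use the constants of Section 10 with $\gamma=\gamma_0/16$, and put $\epsilon_0=\theta^2$.

For each large power $k$ of 4, let $m(k)$ be the largest power of 2 not exceeding $\min\{\theta^2/\epsilon(2k),\ c_0k\}$. Let $N(k)=k\,m(k)$. In dimension $d=2k$ we have $\alpha\le CN(k)$, where $C$ depends only on $\gamma_0$ and $\Delta$. The monotonicity assumption gives $N(4k)\le16N(k)$.

Given a $(\nu,\Delta)$-formula with $\nu$ large, take the least $k$ with $N(k)\ge\nu$. Then $N(k)\le16\nu$, so $\gamma_0\nu\ge\gamma N(k)$. Run the supposed algorithm on the instance of Lemma 4.

If the formula is satisfiable, then with constant probability the output contains $h-\delta_0n$ points and has
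$$\psi\le18\theta^2k/m+\epsilon d\le20\theta^2k/m.$$
If every assignment falsifies $\gamma_0\nu$ clauses, any output containing that many points has $\psi\ge80\theta^2k/m$.

Checking the output and repeating a constant number of times distinguishes the two cases in time $2^{\mathcal O(cC\nu)}\mathrm{poly}(\nu)$. For small $c$ this contradicts Gap-ETH. ∎

**Remarks:**

- The constant $c$ does not depend on $\epsilon(\cdot)$. Theorems 1 and 2 thus give the complexity $2^{\Theta(\alpha)}$ throughout this range, for every fixed $0<\delta\le\delta_0$.
- Taking $\epsilon(d)=C/d$ shows that every constant volume ratio requires time $2^{\Omega(d^2)}$.
- The bound extends to Rousseeuw's value of $h$, with $\delta_0/4$ in place of $\delta_0$. Add $2h-n-d-1$ points $10d\,(j,j^2,\dots,j^d)$, $j=1,2,\dots$. Any $d+1$ of them span a simplex of volume at least $(10d)^d/d!>Be^d$. An ellipsoid with $\psi\le d$ therefore contains at most $d=o(n)$ new points, while $n$ at most doubles.

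## 12. Extensions: Exact Solutions and Linear Programs

When no anchor may be lost, coordinate vectors suffice. Take a $k\times k$ array, let the $u_i$ and $v_j$ be the $2k$ coordinate vectors, and use these and their negatives as anchors.

**Lemma 5.** *Let $0<\tau\le1$ and $\eta=\tau/(40k^2)$.*

*(a) If a set of line inequalities has a solution with entries in $[-1,1]$, then some ellipsoid with $\psi\le\eta^2k^2$ contains their test points, all pair points and all anchors.*

*(b) Suppose $E$ contains all anchors and $\psi(E)\le2\eta^2k^2$. Then $y_{ij}=u_i^TXv_j/\eta$ satisfies, to within $\tau$, every inequality whose gadget lies in $E$.*

*Proof.* Part (a) is Lemma 2(a), since $\|Y\|\le\|Y\|_F\le k$. For (b), sum over the coordinate vectors:
$$\sum_f t_f=\operatorname{tr}(I-X)\le-\ln\det X\le2\psi(E).$$
Lemma 2(b) bounds each violation by $4\eta+36\eta k^2\le\tau$. ∎

Both applications move data along rows and columns by means of an edge colouring, as in Clos networks. The first also encodes labels by points in convex position (cf. Giannopoulos, Knauer, and Rote, 2009). It follows Marx (2010) in packing many Boolean variables into one label.

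**Theorem 3.** *Assume ETH. There is $c>0$ such that, for every fixed multiple $d$ of 4, no algorithm finds an optimal $h$-point subset for the MVE problem in time $\mathcal O(n^{cd^2})$ times a polynomial in the bit length of a coordinate.*

*Proof.* Let $d=4\kappa$ and $k=2\kappa$, and take a $(\nu,\Delta)$-formula.

**Routing.** Distribute the variables evenly among the *sites* of a $\kappa\times\kappa$ grid, and do the same with the clauses. Form a bipartite multigraph on two copies of the set of rows. Each occurrence gives an edge from the row of its variable to the row of its clause.

The degrees are at most $\Delta\kappa\lceil\nu/\kappa^2\rceil$. By König's theorem there is a proper edge colouring with that many colours. Reducing colours modulo $\kappa$ assigns a column to each occurrence.

Route each occurrence from its variable's site along the row to its assigned column, then along that column to the clause's row, then to the clause's site. Let the at most four sites where the route starts, turns or ends *hold* the variable. Each site holds at most $(4+2\Delta)\lceil\nu/\kappa^2\rceil$ variables.

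A *label* of a site is an assignment to the variables it holds that satisfies its clauses. We may assume that each site has one, since otherwise the formula is unsatisfiable. Number the labels within $\{1,\dots,\Lambda\}$, where $\Lambda=2^{(4+2\Delta)\lceil\nu/\kappa^2\rceil}$.

Two site–label pairs *conflict* if the sites share a row or column, or coincide, and the labels disagree on a variable. The formula is satisfiable exactly when there are $\kappa^2$ pairwise nonconflicting pairs.

**Inequalities.** Give site $A$ the $2\times2$ block
$$\begin{bmatrix}x_A&x_A'\\x_A''&x_A'''\end{bmatrix}$$
of the array, and put
$$\phi_{A,\ell}=x'_A-2(\ell/\Lambda)x_A+(\ell/\Lambda)^2.$$
The *optional* inequalities are $\frac14\phi_{A,\ell}\le0$, one for each site–label pair. The *mandatory* inequalities express $x_A'=x_A'''$ and $x_A'''=x_A''$, together with
$$\tfrac14(\phi_{A,\ell}+\phi_{A',\ell'})\ge\frac1{4\Lambda^2}\qquad\text{for each conflict}.$$
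For distinct sites in one column, write $x''$ in place of $x'$ in this inequality. All of these are then line inequalities.

Setting $x_A=\ell/\Lambda$ and the other three entries to $(\ell/\Lambda)^2$ gives $\phi_{A,\ell'}=(\ell-\ell')^2/\Lambda^2$. A satisfying assignment thus meets all mandatory inequalities and $\kappa^2$ optional ones.

Conversely, suppose this many hold to within $\tau=1/(20\Lambda^2)$. Each selected $\phi$ is at most $6\tau$, whether written with $x'$ or $x''$. A conflict among the selected pairs would give $12\tau\ge\Lambda^{-2}-4\tau$, which is false. So the formula is satisfiable.

**Points.** Include each optional test point once. Include all other gadget points and all anchors $\kappa^2\Lambda+1$ times each. Let $h$ be $\kappa^2$ plus the total number of these repeated points. Any $h$ points then include a copy of every repeated point and at least $\kappa^2$ optional test points.

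By Lemma 5, the optimal $\psi$ is at most $\eta^2k^2$ if the formula is satisfiable, and exceeds $2\eta^2k^2$ otherwise. Given an optimal subset, approximating its Löwner ellipsoid decides which case holds.

For fixed $d$, we have $n=\mathcal O(\Lambda^3)=2^{\mathcal O(\nu/d^2)}$, and coordinates have $\mathcal O(\nu)$ bits. The total time is $2^{\mathcal O((c+d^{-2})\nu)}\mathrm{poly}(\nu)$. This contradicts ETH for small $c$ and all $d$ above some constant $d_0$.

Finally, decrease $c$ so that $cd_0^2<1$. For $d\le d_0$ the claim is then trivial, since listing $h$ points can take linear time. ∎

**Theorem 4.** *Let $A$ have $N$ nonzero entries, all in $[-1,1]$, and no zero row or column. Suppose $Ax\le b$ has a solution with $\|x\|_\infty\le1$, and let $0<\tau\le1/2$.*

*In $N\,\mathrm{polylog}(N/\tau)$ arithmetic operations one can construct a set $S$ of $\mathcal O(N)$ points in dimension $\mathcal O(\sqrt N)$, each with at most four nonzero coordinates, with the following property. From any enclosing ellipsoid of volume at most $(1+c\tau^2/N^5)\operatorname{vol}\mathrm{MVEE}(S)$, one obtains in $\mathcal O(N)$ operations a point with $\|x\|_\infty\le1$ and $Ax\le b+\tau\mathbf 1$. Here $c>0$ is an absolute constant.*

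*Proof.* We may assume $|b_i|\le N$. Add the bounds $\pm x_j\le1$. Give each occurrence of a variable its own copy, and link the copies by a chain of equations. Replace row $i$ by partial sums and a final bound:
$$s_0=0,\qquad s_l=s_{l-1}+A_{ij_l}x_{j_l}/N,\qquad s_{\rm last}\le b_i/N.$$
Write each equation as two inequalities.

The new system has size $\mathcal O(N)$ and a solution with entries in $[-1,1]$. Each inequality has at most three unknowns, and each unknown occurs $\mathcal O(1)$ times. A solution to within $\tau'$ yields, after clipping to $[-1,1]$, a solution of the original system to within $\mathcal O(N^2\tau')$.

Divide the unknowns into groups of at most $\lceil\sqrt N\rceil$, do the same with the inequalities, and give each of the $\mathcal O(\sqrt N)$ groups its own row. Occurrences form a bipartite multigraph on these rows with degree $\mathcal O(\sqrt N)$. Colour its edges properly with $\mathcal O(\sqrt N)$ colours, in time $\mathcal O(N\log N)$ (Cole, Ost, and Schirra, 2001). Use the colours as columns.

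Each occurrence now owns two cells in one column. One lies in the row of its unknown and the other in the row of its inequality. Equate these two cells. Also equate the cells that represent the same unknown in its row, and write each inequality on the cells in its own row.

This gives $\mathcal O(N)$ line inequalities with $s\le3$ on a $k\times k$ array, where $k=\Theta(\sqrt N)$. Errors grow by only a constant factor.

Let $S$ consist of the anchors and all gadgets. Apply Lemma 5 with tolerance a small constant times $\tau/N^2$. Then $\eta^2k^2=\Theta(\tau^2/N^5)$. By part (a), an ellipsoid as in the theorem has $\psi\le2\eta^2k^2$ if $c$ is small. Part (b) recovers the solution from its matrix. ∎

**Remark:** On these instances, all leverage scores can be evaluated in $\mathcal O(d^3)=\mathcal O(N^{3/2})$ operations. Suppose some method reached volume ratio $1+\zeta$ in $d^{1-a}\,\mathrm{polylog}(n/\zeta)$ iterations of that cost, for a fixed $a>0$. It would solve every bounded sparse linear feasibility problem in $N^{2-a/2}\,\mathrm{polylog}(N/\tau)$ operations. We know of no such algorithm, even for linear equations. This is a conditional obstacle to a cheap condition-free setup in the sense of Li et al. (2026).

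## 13. Conclusions and Future Directions

- Under randomized Gap-ETH, the core set size $\min\{d/\epsilon,d^2\}$ is the optimal exponent for the MVE problem at small $\epsilon$ and small fixed $\delta$.
- For $\delta=0$, logarithmic factors still separate the exponents of Theorem 2 and core set enumeration. Is $n^{\Omega(d/\epsilon)}$ time necessary?
- Our constants $\epsilon_0$ and $\delta_0$ are very small. What is the right dependence on $\delta$, and what happens for large $\epsilon$?
- Do the same bounds hold for the minimum covariance determinant estimator?
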